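\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\textsc{Opt}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{Chasing Positive Bodies:\\ Tight Sparsity Bounds and Transportation Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In positive body chasing, an online algorithm maintains a point in a changing packing-covering polytope. It may violate packing constraints by a factor $1+\eps$, and it pays for its weighted $\ell_1$ movement. Bhattacharya, Buchbinder, Levin and Saranurak gave an $O(\eps^{-1}\log(d/\eps))$-competitive algorithm, where $d$ is the sparsity of the covering rows.

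We improve the ratio to $O(\log d+\eps^{-1}\log\min\{d,k\})$, where $k\le\infty$ is the sparsity of the packing rows. This is optimal up to an absolute constant for every $\eps\in(0,1]$ and all $d,k\ge2$, except possibly $d=k=2$. In particular, in terms of $d$ and $\eps$ alone the optimal ratio is $\Theta(\eps^{-1}\log d)$.

We also go beyond weighted $\ell_1$, which is the transportation cost of a star. For the transportation cost of an arbitrary metric on the $n$ coordinates, we give a deterministic $O(\eps^{-1}\log^3n)$-competitive algorithm.
\end{abstract}

\section{Introduction}

The problem of \emph{chasing positive bodies} was introduced by Bhattacharya, Buchbinder, Levin and Saranurak \cite{BBLS23}. An online algorithm starts at $x^0=0$ and receives nonempty bodies $K_t=\{x\in\R^n_+\mid C^tx\ge1,\ P^tx\le1\}$, where the matrices $C^t,P^t$ are nonnegative. For a fixed $\eps\in(0,1]$, it must answer $K_t$ with a point
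\[x^t\in K_t^{1+\eps}=\{x\in\R^n_+\mid C^tx\ge1,\ P^tx\le1+\eps\}.\]
It pays $\sum_t\|x^t-x^{t-1}\|_w$, where $\|x\|_w=\sum_iw_i|x_i|$ for given weights $w\ge0$. The benchmark $\opt$ is the least cost of a path from $0$ through the unrelaxed bodies $K_t$. The problem models the recourse needed to maintain fractional set covers, assignments, matchings and spanning trees under arbitrary updates.

For general convex bodies \cite{FL93}, the optimal ratio is $\Theta(n)$ in every norm \cite{AGTG21,Sel20,Chr26}. The main theorem of \cite{BBLS23} is that positive bodies admit the ratio $O(\eps^{-1}\log(d/\eps))$ when each covering row has at most $d$ nonzero entries. The accompanying lower bound is the maximum of $\Omega(\log n)$ and $\Omega(\min\{\sqrt n,\ \eps^{-1}/\sqrt{\log(1/\eps)}\})$, and it uses dense rows. These bounds do not tell us whether the $\log(1/\eps)$ is needed, when the factors $1/\eps$ and $\log d$ must multiply, or whether $1/\eps$ is needed at all for sparse systems. We answer these three questions, and then extend the theorem to transportation costs.

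\subsection{Our Results}

The \emph{sparsity} of a row is its number of nonzero entries.

\begin{theorem}\label{thm:main}
Let $\eps\in(0,1]$, $2\le d<\infty$, $2\le k\le\infty$ and $m=\min\{d,k\}$. If covering rows have sparsity at most $d$ and packing rows have sparsity at most $k$, then a deterministic online algorithm maintains $x^t\in K_t^{1+\eps}$ with competitive ratio
\[6\log\frac dm+\frac{24}{\eps}\log(1+m)\;=\;O\Big(\log d+\frac{\log\min\{d,k\}}{\eps}\Big).\]
\end{theorem}

With $k=\infty$ the hypotheses are those of \cite[Theorem 1.1]{BBLS23}, and the ratio is $O(\eps^{-1}\log d)$. With $k=O(1)$ the product becomes a sum, $O(\log d+1/\eps)$. The theorem also holds with sparsity replaced by the \emph{width} defined in Section~\ref{sec:pre}, which is never larger. At the price of a constant factor, $d$ and $k$ need not be known in advance (Appendix~\ref{app:doubling}). Unlike the algorithm of \cite{BBLS23}, ours uses memory.

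The bound is tight in all three parameters simultaneously.

\begin{theorem}\label{thm:lb}
Let $\eps\in(0,1]$, and let $d,k\ge2$ be integers, not both equal to $2$. On the instances of Theorem~\ref{thm:main}, every deterministic or randomized algorithm has competitive ratio
\[\Omega\Big(\log d+\frac{\log\min\{d,k\}}{\eps}\Big).\]
This holds with unit weights and in dimension $O(d+\min\{d,k\}/\eps^2)$.
\end{theorem}

For example, the optimal ratio is $\Theta(1/\eps)$ even if every constraint has at most three variables. We do not determine the ratio for $d=k=2$, or when one of the sparsities is $1$.

\paragraph{Transportation Costs.}
Suppose the coordinates are locations, and a resource is cheaper to shift between nearby locations. Let $\rho$ be a metric on $\{0,1,\dots,n\}$, where $0$ is a depot with unlimited supply and storage. Let $\|x\|_\rho$ be the least cost of a flow with net inflow $x_i$ at each $i\ge1$, where sending one unit from $i$ to $j$ costs $\rho(i,j)$. Weighted $\ell_1$ is the case of a star centered at the depot.

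\begin{theorem}\label{thm:metric}
For every $n\ge2$, every metric $\rho$ and every $\eps\in(0,1]$, a deterministic online algorithm maintains $x^t\in K_t^{1+\eps}$ and is $O(\eps^{-1}\log^3n)$-competitive in $\|\cdot\|_\rho$.
\end{theorem}

The bound does not depend on the horizon, the range of the coefficients, or the aspect ratio of $\rho$. For constant $\eps$ it is within one factor $\log n$ of optimal on worst-case metrics (Section~\ref{sec:forest}). We make no claim about the running time of this algorithm.

\paragraph{Applications to Dynamic Problems.}
Table~\ref{tab} applies Theorem~\ref{thm:main} to the fractional formulations in \cite[Section 4]{BBLS23}. The first three lines use only covering sparsity. The last uses width, which removes the dependence on the size of the graph; see Section~\ref{sec:pre}.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|c|c|}
\hline
Fractional problem & \cite{BBLS23} & Theorem~\ref{thm:main}\\ \hline
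Set cover, frequency $f$ & $O(\eps^{-1}\log(f/\eps))$ & $O(\eps^{-1}\log f)$\\
Load balancing, $r$ machines per job & $O(\eps^{-1}\log(r/\eps))$ & $O(\eps^{-1}\log r)$\\
Vertex cover, edge orientation & $O(\eps^{-1}\log(2/\eps))$ & $O(\eps^{-1})$\\
Matching, $n$ vertices, maximum degree $\Delta$ & $O(\eps^{-1}\log(n/\eps))$ & $O(\eps^{-1}\log\Delta)$\\ \hline
\end{tabular}
\caption{Competitive recourse with slack $1+\eps$, for $f,r,\Delta\ge2$. The target size of the matching is a constant fraction of the maximum.}\label{tab}
\end{table}

\subsection{Connections to Previous Work}

\paragraph{Positive Body Chasing.}
The framework of \cite{BBLS23} extends online covering \cite{BN09}. It has since been used for clustering \cite{BLY25} and submodular maximization \cite{BNW25,FKLS26}. We know of no published improvement of its ratio. Without slack, even nested convex bodies have ratio $\Theta(\sqrt n)$ in $\ell_1$ \cite{BKLLS20,CLW26}. Transportation costs appear in fractional $k$-server \cite{BBMN15,BCLLM18,BGMN19} and in metric allocation \cite{BC21}. In those problems a request concerns one location, whereas a row in Theorem~\ref{thm:metric} may couple all of them.

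\paragraph{Related Techniques.}
Splitting an amount into threshold variables is standard in work on $k$-server \cite{BBMN15,BCLLM18}. Our update is a relative of the shifted entropy projections of \cite{BGMN19,BBLS23}. Kesselheim, Molinaro, Patton and Singla \cite{KMPS26} design online algorithms by following the posterior of the offline optimum. The paper \cite{Gen26} follows posterior probabilities lazily, within a fixed additive error, using a quadratic potential. Lemma~\ref{lem:track} can be read as a prior-free counterpart with a variable error window. Our lower bound shares with \cite{BKLLS20,BBLS23} the use of many sign vectors in dimension about $1/\eps^2$. Its use of expanders is inspired by the use of concentrators in the Kalton--Roberts theorem on nearly additive set functions \cite{KR83}.

\subsection{Techniques and Overview}

The algorithm of \cite{BBLS23} shifts its entropy by $\eps/(4dc_i)$, a quantity that changes with the covering row $c$. We instead represent coordinate $i$ by a function $F_i(s)\in[0,1]$, to be thought of as the probability that the offline value exceeds $s$. In this representation a single potential serves all rows. We show that any sequence of convex sets of such functions can be followed within a pointwise window $\omega(F)$, with ratio $2\int_0^1dr/\omega(r)$. Covering rows tolerate a window of $\eps/d$ at zero, and packing rows tolerate a further $\eps(r+1/k)$. Choosing $\omega$ accordingly gives Theorem~\ref{thm:main} (Section~\ref{sec:alg}).

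For Theorem~\ref{thm:metric} we embed the metric into trees and follow the mass of every subtree in the same way. The estimates for a node and its children need not add up. In Section~\ref{sec:metric} we reconcile them using trimmed means, losing accuracy only $O(\log n)$ times on any path.

The lower bound (Appendix~\ref{app:lb}) hides a word of length $N\approx1/\eps^2$ over about $m$ letters. Each request reveals $O(1)$ bits and forces movement $\Omega(\sqrt N)$. The request is a dense inequality, which we enforce by sparse flow constraints on an expander. There are only $O(N)$ of these, so their total error is $O(\eps N)$.

\section{Preliminaries}\label{sec:pre}

\textbf{Mathematical Notation.} Logarithms are natural unless a base is shown. We write $a_+=\max\{a,0\}$ and set $0\cdot\infty=0$. Let $V$ be a finite set with weights $w_v\ge0$. A \emph{profile} on $V$ is a family $F=(F_v)_{v\in V}$ of measurable functions $F_v:[0,\infty)\to[0,1]$ with bounded support. Operations on profiles are pointwise, and
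\[\int F=\sum_{v\in V}w_v\int_0^\infty F_v(s)\,ds,\qquad \|F\|=\int|F|.\]
The \emph{lift} of $u\in\R^V_+$ is the profile $U_v(s)=\mathbf 1[s<u_v]$. Lifting is an isometry: $\|U-U'\|=\|u-u'\|_w$.

\medskip\noindent\textbf{Caps and Widths.} We allow a body to include caps $x\le b$ with $b\in[0,\infty]^n$, relaxed to $x\le(1+\eps)b$ in $K^{1+\eps}$. Caps may change over time, and they can express $x_i=0$. We assume that $p_ib_i\le1$ for every packing row $p$, since lowering $b_i$ to $1/p_i$ changes neither $K$ nor $K^{1+\eps}$. The \emph{width} of a covering row $c$ is $\sum_i\min\{1,c_ib_i\}$, and that of a packing row $p$ is $\sum_ip_ib_i$. In both cases width is at most sparsity.

For example, consider fractional matchings of size at least $\beta\mu$ in a graph with edge set $E$, maximum degree $\Delta$ and fractional matching number $\mu$. Present edges have cap $1$ and absent edges have cap $0$. The degree constraints have width at most $\Delta$. Since $\mu\ge|E|/\Delta$, the size constraint has width at most $|E|/(\beta\mu)\le\Delta/\beta$.

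\section{An Optimal Algorithm for Chasing Positive Bodies}\label{sec:alg}

In this section we prove Theorem~\ref{thm:main}, assuming only that $d$ and $k$ bound the widths of the rows.

\subsection{The Algorithm}

Fix a continuous nondecreasing \emph{window} $\omega:[0,1]\to(0,\infty)$. For $g\in[0,1]$, the set $\{r\in[0,1]\mid r\le g\le r+\omega(r)\}$ is a closed interval with right endpoint $g$. Both endpoints are continuous and nondecreasing in $g$. For $f\in[0,1]$, let $\pi(f,g)$ be the point of this interval nearest to $f$, and put
\[\theta(f,g)=\int_f^{\pi(f,g)}\frac{dr}{\omega(r)},\qquad H(f,g)=\int_f^g\theta(f,g')\,dg',\qquad L=\int_0^1\frac{dr}{\omega(r)}.\]
The function $\theta(f,\cdot)$ is continuous, nondecreasing and zero at $f$. Hence $H(f,\cdot)$ is convex, nonnegative and continuously differentiable, with $H(f,f)=0$.

The \emph{tracker} starts with the profile $F^0=0$. On receiving a convex set $Q_t$ of profiles, it computes
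\begin{equation}\label{eq:update}
G^t\in\arg\min_{G\in Q_t}\int H(F^{t-1},G),\qquad F^t=\pi(F^{t-1},G^t).
\end{equation}

To chase positive bodies, we run the tracker on $V=[n]$ as follows.
\begin{itemize}
\item Set $\eta=\eps/4$, $\kappa=\eta/m-\eta/d$, and $\omega(r)=\eta/d+\eta r+\min\{r,\kappa\}$.
\item Let $Q_t$ consist of the profiles $G$ that satisfy, for every covering row $c$, packing row $p$ and cap $b_i$ of $K_t$,
\begin{equation}\label{eq:Q}
\sum_{i:\,c_i>0}c_i\int_0^{1/c_i}G_i(s)\,ds\ge1,\qquad \sum_ip_i\int_0^\infty G_i(s)\,ds\le1,\qquad G_i(s)=0\ \text{ for }s\ge b_i.
\end{equation}
\item With $\sigma(r)=r+\omega(r)-\omega(0)=(1+\eta)r+\min\{r,\kappa\}$, output
\[x^t_i=\frac1{1-\eta}\int_0^\infty\sigma(F^t_i(s))\,ds.\]
\end{itemize}

The lift of any $u\in K_t$ belongs to $Q_t$, because $\inner cu\ge1$ implies $\sum_i\min\{c_iu_i,1\}\ge1$.

Here \eqref{eq:update} is a finite convex program. Suppose inductively that each $F_i^{t-1}$ is a step function. Cut $[0,\infty)$ into half-open cells at its breakpoints and at the finite numbers $1/c_i$ and $b_i$ of $K_t$. Replace $G_i$ by its average on each bounded cell and by zero on the unbounded cell. This preserves \eqref{eq:Q}. It does not increase the objective, by Jensen's inequality and $H\ge0=H(0,0)$. So it suffices to minimize over a nonempty compact polytope of step functions, and $F^t$ is again a step function. The number of variables is at most the number of nonzero coefficients and finite caps seen so far.

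\subsection{Analysis Framework}

Both of our algorithms rest on the following lemma.

\begin{lemma}[Tracking]\label{lem:track}
Let $\omega$ be any window, and let $Q_1,Q_2,\dots$ be convex sets of profiles for which the minima in \eqref{eq:update} are attained. Then
\begin{equation}\label{eq:window}
F^t\le G^t\le F^t+\omega(F^t),
\end{equation}
and for every sequence $U^t\in Q_t$, with $U^0=0$,
\[\sum_t\|F^t-F^{t-1}\|\le2L\sum_t\|U^t-U^{t-1}\|.\]
\end{lemma}

We first deduce the theorem from it.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Feasibility.} Fix $t$ and drop it from the notation. For a covering row $c$, let $\tau_i=\min\{1/c_i,b_i\}$ on its support, so that $\sum_ic_i\tau_i\le d$. We have $\sigma(F)\ge0$, and $\sigma(F)\ge G-\eta/d$ by \eqref{eq:window}. Since $G_i$ vanishes from $b_i$ on, \eqref{eq:Q} gives
\[(1-\eta)\inner cx\ \ge\sum_{i:\,c_i>0}c_i\int_0^{\tau_i}\Big(G_i(s)-\frac\eta d\Big)ds\ \ge\ 1-\eta.\]
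Next, $F\le G$ implies $\sigma(F_i(s))\le(1+\eta)G_i(s)+\kappa\mathbf 1[s<b_i]$. If $d\le k$ then $\kappa=0$, and otherwise $\kappa\le\eta/k$. So every packing row $p$ satisfies
\[(1-\eta)\inner px\le1+\eta+\kappa\sum_ip_ib_i\le1+2\eta.\]
Likewise $(1-\eta)x_i\le(1+2\eta)b_i$. As $\eta\le1/4$, we have $(1+2\eta)/(1-\eta)\le1+4\eta$, and so $x\in K^{1+\eps}$.

\emph{Movement.} The function $\sigma/(1-\eta)$ is $3$-Lipschitz and vanishes at $0$, so $\|x^t-x^{t-1}\|_w\le3\|F^t-F^{t-1}\|$. Apply Lemma~\ref{lem:track} to the lifts of an optimal path. The total movement is at most $6L\cdot\opt$. Finally, $\omega(r)\ge r+\eta/d$ for $r\le\kappa$, and $\omega(r)=\eta(r+1/m)$ for $r\ge\kappa$. Hence
\[L\le\int_0^\kappa\frac{dr}{r+\eta/d}+\int_0^1\frac{dr}{\eta(r+1/m)}=\log\frac dm+\frac4\eps\log(1+m).\qedhere\]
\end{proof}

\subsection{Proof of the Tracking Lemma}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
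Inequality \eqref{eq:window} holds by the definition of $\pi$. For $f,u\in[0,1]$, define the potential
\[\phi(f,u)=(1-u)\int_0^f\frac{r\,dr}{\omega(r)}+u\int_f^1\frac{(1-r)\,dr}{\omega(r)}.\]
It satisfies $\phi\ge0$, $\phi(0,0)=0$, $|\partial_u\phi|\le L$ and $\partial_f\phi=(f-u)/\omega(f)$.

Let $f'=\pi(f,g)$. We claim that
\[(f'-f)_++\int_f^{f'}\frac{r-g}{\omega(r)}\,dr\le0.\]
If $f'>f$, then $f'+\omega(f')=g$, so the integrand is at most $-1$ on $[f,f']$. If $f'<f$, then $f'=g$, and the integral equals $-\int_g^f(r-g)/\omega(r)\,dr\le0$. The case $f'=f$ is trivial. Writing $r-u=(r-g)+(g-u)$, we obtain
\begin{equation}\label{eq:pointwise}
(f'-f)_++\phi(f',u)-\phi(f,u)\le(g-u)\,\theta(f,g).
\end{equation}

The segment from $G^t$ to $U^t$ lies in $Q_t$, so the objective in \eqref{eq:update} has a nonnegative derivative along it at $G^t$. Since $|\theta|\le L$, we may differentiate under the integral, and get
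\[\int(U^t-G^t)\,\theta(F^{t-1},G^t)\ge0.\]
Integrating \eqref{eq:pointwise} with $(f,g,u)=(F^{t-1},G^t,U^t)$ therefore gives
\[\int(F^t-F^{t-1})_++\int\phi(F^t,U^t)\le\int\phi(F^{t-1},U^t)\le\int\phi(F^{t-1},U^{t-1})+L\|U^t-U^{t-1}\|.\]
Summing over $t$ bounds the total upward movement by $L\sum_t\|U^t-U^{t-1}\|$. The downward movement is no larger, because $F^0=0$ and $F^t\ge0$.
\end{proof}

\section{Chasing under Transportation Costs}\label{sec:metric}

In this section we prove Theorem~\ref{thm:metric}. By Appendix~\ref{app:doubling}, we may assume that each $K_t$ comes with a nonempty compact convex subset $K'_t$, and that we compete only with paths through these subsets.

\subsection{Reduction to Forests}\label{sec:forest}

Let $\cF$ be a rooted forest with leaf set $[n]$ and positive node weights $w_v$, in which every child has half the weight of its parent. Write $x(v)$ for the sum of $x_i$ over the leaves $i$ in the subtree of $v$, and let $\|x\|_\cF=\sum_vw_v|x(v)|$.

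\begin{lemma}\label{lem:forest}
A deterministic online algorithm maintains $x^t\in K_t^{1+\eps}$ with movement in $\|\cdot\|_\cF$ at most $O(\eps^{-1}\log n\log(n/\eps))$ times that of any path from $0$ through the sets $K'_t$.
\end{lemma}

\begin{fact}[\cite{FRT04}]
For every metric $\rho$ on $n+1$ points, there is a finitely supported distribution over rooted trees $\cT$ with the following properties. The leaves are the points. Edges at the same depth have equal length, and this length halves from each depth to the next. The tree metric $\rho_\cT$ satisfies $\rho_\cT\ge\rho$ and $\E\,\rho_\cT\le O(\log n)\,\rho$ on every pair of points.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:metric}]
If $\eps<1/n$, use Sellke's algorithm \cite{Sel20}, which chases convex bodies with ratio $O(n)$ in every norm on $\R^n$. So assume $\eps\ge1/n$.

Given $\cT$, delete the nodes on the path from its root to the depot. This leaves a forest $\cF$ as above, where $w_v$ is the length of the edge above $v$ in $\cT$. The flow across a deleted path edge of length $\ell$ is a sum of terms $x(v)$ over roots $v$ of $\cF$ with $w_v\ge\ell$. The path edges of length at most $w_v$ have total length at most $2w_v$. Hence $\|x\|_\cF\le\|x\|_{\rho_\cT}\le3\|x\|_\cF$, and so
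\[\|x\|_\rho\le3\|x\|_\cF,\qquad \E\|x\|_\cF\le O(\log n)\|x\|_\rho.\]
Run Lemma~\ref{lem:forest} on every tree in the support and output the expectation of the resulting points. It lies in $K_t^{1+\eps}$ by convexity. By the triangle inequality and the two bounds above, its movement is $O(\eps^{-1}\log^3n)\cdot\opt$.
\end{proof}

\paragraph{Remark.} Some metrics require ratio $\Omega(\log^2n)$ even for $\eps=1$. Bubeck, Coester and Rabani \cite{BCR23} give $n$-point metrics on which any randomized algorithm that moves one server into requested subsets $S_t$ has this ratio, even with an additive constant. Place the depot at distance $D$, the diameter, from all points. Request $\sum_ix_i=1$ with zero caps outside $S_t$. If consecutive answers $x,x'$ have masses $\mu,\mu'\ge1$, then $\|x/\mu-x'/\mu'\|_\rho\le\|x-x'\|_\rho+D|\mu-\mu'|\le2\|x-x'\|_\rho$. So the normalized answers define a randomized server strategy of at most twice the cost.

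\subsection{The Algorithm on a Forest}

Set
\[J=1+\lfloor\log_2n\rfloor,\qquad\alpha=e^{\eps/(8J)},\qquad\lambda=\frac\eps{8n},\qquad\delta=\frac\lambda{2n},\qquad\omega(r)=\frac{\alpha-1}2(r+\delta).\]
Then $\alpha^J\le1+\eps/4$ and $L=\frac2{\alpha-1}\log(1+1/\delta)=O(\eps^{-1}\log n\log(n/\eps))$.

Run the tracker on the nodes of $\cF$. The convex set $Q_t$ consists of all profiles
\[G_v(s)=\Pr[Z(v)>s],\qquad\text{where $Z$ is a random point of }K'_t.\]
The minimum in \eqref{eq:update} is attained. Indeed, a minimizing sequence of distributions on the compact set $K'_t$ has a weakly convergent subsequence. Along it the profiles converge almost everywhere, so the objective converges by bounded convergence.

Let $n_v$ be the number of leaves in the subtree of $v$. From the current profile $F=F^t$, compute
\[\widetilde M_v(\beta)=\int_0^\infty(F_v(s)-\beta)_+\,ds,\qquad\widetilde A_v^j=\alpha^{-j}\widetilde M_v(\alpha^j\lambda),\qquad\widetilde B_v^j=\alpha^j\widetilde M_v\Big(\alpha^{-j}\lambda\frac{n_v}n\Big)\]
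for $0\le j\le J$. As in the heavy path decomposition \cite{ST83}, fix for each internal node $v$ a \emph{heavy} child $v^*$ with the most leaves, and call its other children \emph{light}. Roots have \emph{rank} $1$. A heavy child has the rank of its parent, and a light child has rank one more. All ranks are at most $J$.

We assign masses $y_v$ from the top down. A root $v$ receives $y_v=\widetilde A_v^0$. An internal node $v$ of rank $j$ divides $y_v$ among its children as follows.
\begin{itemize}
\item The heavy child first receives $\ell_{v^*}=\widetilde A^0_{v^*}$, and each light child $v'$ first receives $\ell_{v'}=\widetilde A^j_{v'}$. The remainder $R=y_v-\sum_{v'}\ell_{v'}$, where the sum is over all children, may be negative.
\item In a fixed order, each light child $v'$ takes an extra $\min\{R_+,g_{v'}\}$ out of the current remainder $R$. Here $g_{v'}=\widetilde B^{j+1}_{v'}-\widetilde A^j_{v'}\ge0$.
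\item The heavy child takes the final remainder, whatever its sign.
\end{itemize}
Thus each $y_v$ is the sum of the masses of the leaves in its subtree. We output $x_i=y_i/(1-\eps/4)$.

\subsection{Analysis}

\begin{claim}\label{cl:feasible}
The output lies in $K_t^{1+\eps}$.
\end{claim}

\begin{proof}
Let $Z$ be a random point that defines $G=G^t$. Define $M_v,A_v^j,B_v^j$ in the same way as $\widetilde M_v,\widetilde A_v^j,\widetilde B_v^j$, with $G$ in place of $F$. The intervals $I_v^j=[A_v^j,B_v^j]$ are nonempty and grow with $j$. Since $G_v$ is nonincreasing, $M_v$ is the trimmed mean
\begin{equation}\label{eq:trim}
M_v(\beta)=\max_{\tau\ge0}\big\{\E\min\{Z(v),\tau\}-\beta\tau\big\}.
\end{equation}
With sums over the children $v'$ of $v$, we have
\[\sum\min\{Z(v'),\tau_{v'}\}\le\min\Big\{Z(v),\sum\tau_{v'}\Big\},\qquad\min\{Z(v),\tau\}\le\sum\min\{Z(v'),\tau\}.\]
By \eqref{eq:trim}, these give $\sum M_{v'}(\beta)\le M_v(\beta)$ and $M_v(\sum\beta_{v'})\le\sum M_{v'}(\beta_{v'})$. As $n_v=\sum n_{v'}$, we get the inclusion in a Minkowski sum
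\begin{equation}\label{eq:minkowski}
I_v^j\subseteq\sum_{v'}I_{v'}^j.
\end{equation}

For $\beta\ge\delta$, inequality \eqref{eq:window} gives $G-\alpha\beta\le\frac{\alpha+1}2(F-\beta)$. Together with $F\le G$, this yields $\alpha^{-1}M_v(\alpha\beta)\le\widetilde M_v(\beta)\le M_v(\beta)$. The algorithm evaluates $\widetilde M_v$ only at arguments at least $\delta$. So for $0\le j<J$,
\begin{equation}\label{eq:sandwich}
A_v^{j+1}\le\widetilde A_v^j\le A_v^j,\qquad B_v^j\le\widetilde B_v^{j+1}\le B_v^{j+1}.
\end{equation}

We show from the top down that $y_v\in I_v^j$ when $v$ has rank $j$. For a root this follows from \eqref{eq:sandwich}. Suppose it holds at $v$. A light child $v'$ has its mass in the interval $S_{v'}=[\ell_{v'},\ell_{v'}+g_{v'}]$. By \eqref{eq:sandwich} we have $I_{v'}^j\subseteq S_{v'}\subseteq I_{v'}^{j+1}$, as needed. The mass of the heavy child is the point nearest to $\ell_{v^*}$ in the interval $y_v-\sum_{v'\text{ light}}S_{v'}$. By \eqref{eq:minkowski}, this interval contains a point of $I_{v^*}^j$. So $y_{v^*}$ lies between that point and $\ell_{v^*}\in I^1_{v^*}\subseteq I^j_{v^*}$, and therefore $y_{v^*}\in I_{v^*}^j$.

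Consequently every leaf satisfies $0\le A_i^J\le y_i\le B_i^J\le(1+\eps/4)\E Z_i$. Hence $y$ violates packing rows and caps by a factor of at most $1+\eps/4$. For a covering row $c$, taking $\tau=1/c_i$ in \eqref{eq:trim} gives
\[\inner cy\ge\alpha^{-J}\,\E\sum_i\min\{c_iZ_i,1\}-n\lambda\ge\alpha^{-J}-n\lambda\ge1-\eps/4.\]
The claim follows because $(1+\eps/4)/(1-\eps/4)\le1+\eps$.
\end{proof}

\begin{claim}\label{cl:move}
$\|y^t-y^{t-1}\|_\cF\le16\|F^t-F^{t-1}\|$.
\end{claim}

\begin{proof}
Write $\Delta$ for the change from time $t-1$ to time $t$; note that $F^0=0$ gives $y^0=0$. Let $D_v=\int_0^\infty|\Delta F_v(s)|\,ds$. Then $|\Delta\ell_v|\le D_v$ and $|\Delta g_v|\le3D_v$, and a root has $|\Delta y_v|\le D_v$.

At an internal node $v$, the extra amounts taken by the children are nondecreasing functions of the initial remainder $R$, and they sum to $R$. So changing $R$ changes them by $|\Delta R|$ in total. Changing one $g_{v'}$ changes the extra amount of $v'$ by at most $|\Delta g_{v'}|$, and those of the later children by the same total. Therefore
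\[\sum_{v'}|\Delta y_{v'}|\le|\Delta y_v|+2\sum_{v'}|\Delta\ell_{v'}|+2\sum_{v'\text{ light}}|\Delta g_{v'}|\le|\Delta y_v|+8\sum_{v'}D_{v'}.\]
Multiply by $w_{v'}=w_v/2$, sum over $v$, and add the roots. This gives $\|\Delta y\|_\cF\le\frac12\|\Delta y\|_\cF+8\|\Delta F\|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:forest}]
For a path $u^t\in K'_t$, the lift $U^t$ of $(u^t(v))_v$ lies in $Q_t$, and $\|U^t-U^{t-1}\|=\|u^t-u^{t-1}\|_\cF$. Now combine Lemma~\ref{lem:track} with Claims~\ref{cl:feasible} and~\ref{cl:move}.
\end{proof}

\appendix

\section{Two Doubling Reductions}\label{app:doubling}

Both reductions divide time into phases and run a fresh copy of the algorithm, from the origin, in each phase. Returning to the origin between phases at most doubles the cost. Restricting an offline path to a phase, with an initial jump from the origin, does not increase its cost.

\paragraph{Unknown $d$ and $k$.}
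Let $d_t,k_t$ be the largest widths seen so far, raised to $2$ if necessary. Let $R$ be $\log d_t+\eps^{-1}\log\min\{d_t,k_t\}$, rounded up to a power of two. Use the parameters $(d,k)=(e^{\eps R},\infty)$ if $d_t\le e^{\eps R}$, and $(e^R,e^{\eps R})$ otherwise. In either case they bound the widths and give ratio $O(R)$. Start a new phase when the parameters change. Each value of $R$ has at most two phases, so the total cost is $O(R)\cdot\opt$ for the final $R$.

\paragraph{Unbounded Bodies.}
Let $\opt_t$ be the optimum in $\|\cdot\|_\rho$ for the first $t$ requests. Stay at the origin while $\opt_t=0$. Afterwards, let $\Lambda$ be $\opt_t$ rounded up to a power of two, and put $K'_t=K_t\cap\{x\mid\|x\|_\rho\le\Lambda\}$. Start a new phase when $\Lambda$ changes. An optimal path for the last time of a phase costs at most $\Lambda$, so it lies in $K'_t$ throughout that phase. The values of $\Lambda$ sum to at most $4\cdot\opt$.

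\section{Lower Bound}\label{app:lb}

It suffices to consider deterministic algorithms. The expected position of a randomized algorithm is itself a deterministic online algorithm, and by convexity it is feasible and no more expensive. Additive constants do not help, since instances can be scaled. The main step is the following lemma.

\begin{lemma}\label{lem:lb}
There is a constant $\eps_0>0$ with the following property. For $\eps\le\eps_0$ and every integer $q\ge2$, every algorithm has ratio $\Omega(\eps^{-1}\log q)$ on unit-weight instances of dimension $O(q/\eps^2)$ with covering sparsity at most $q+1$ and packing sparsity at most $q$. For $q=2$, the same holds with the two sparsities exchanged.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
The bound $\Omega(\log d)$ is the standard one for online covering \cite{BN09}. Start with a set $S$ of $2^{\lfloor\log_2d\rfloor}$ coordinates. Repeatedly request $\sum_{i\in S}x_i\ge1$, split $S$ in half, and discard the half on which the algorithm has more mass. The algorithm pays at least $1/2$ on each discarded half, while $\opt\le1$. This proves the theorem for $\eps>\eps_0$. For smaller $\eps$, also apply Lemma~\ref{lem:lb}, with $q=\min\{d-1,k\}$ if $d\ge3$ and in its exchanged form if $d=2$. In both cases $\log q\ge\frac12\log\min\{d,k\}$.
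\end{proof}

For a word $\xi\in[q]^N$, let $\chi(\xi)\in\{0,1\}^{N\times q}$ have ones exactly at the positions $(i,\xi_i)$. We first find an inequality that separates a given point from many words.

\begin{claim}\label{cl:cut}
Let $N\ge10$ and $W\subseteq[q]^N$ with $|W|\ge q^{0.8N}$. Let $x\in\R^{N\times q}$ satisfy $\sum_{i,j}x_{ij}\le(1+\gamma)N$. Then there are $h\in\{0,1\}^{N\times q}$ and $W'\subseteq W$ with $|W'|\ge|W|/32$ such that
\[\inner h{\chi(\xi)}\ge\inner hx+\frac{\sqrt N}{16}-\frac{\gamma N}2\qquad\text{for all }\xi\in W'.\]
\end{claim}

\begin{proof}
Call $\xi$ \emph{near} if $\|\chi(\xi)-x\|_2\le\sqrt N/4$. Two near words differ in at most $N/8$ letters. The binary entropy of $1/8$ is below $0.55$, so there are at most $2^{0.55N}q^{N/8}\le q^{0.7N}\le|W|/2$ near words.

Let $\zeta$ be a uniformly random sign vector. For a word that is not near, $Y=\inner\zeta{\chi(\xi)-x}$ is symmetric, with $\E Y^2>N/16$ and $\E Y^4\le3(\E Y^2)^2$. The Paley--Zygmund inequality gives $\Pr[Y^2\ge\E Y^2/4]\ge3/16$, so $\Pr[Y\ge\sqrt N/8]\ge3/32$. Hence some $\zeta$ has $Y\ge\sqrt N/8$ for at least $3/64$ of the words in $W$. Let $W'$ consist of these words, and take $h=(\mathbf 1+\zeta)/2$.
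\end{proof}

\paragraph{A sparse encoding.}
There is a constant $\varphi\in(0,1]$ such that, for every large even $N$, some $3$-regular graph on $[N]$ has at least $\varphi\min\{|S|,N-|S|\}$ edges leaving each vertex set $S$ \cite{Bol88}. By max-flow min-cut, any supplies in $[-1,1]$ that sum to zero can be routed in this graph with at most $1/\varphi$ units on each edge.

Split each vertex $i$ into two adjacent vertices. The first keeps two of the three edges. The second keeps the third edge and is joined by a new edge $e_i$ to a new leaf, which we call $i$. The resulting graph has $N$ leaves, $2N$ vertices of degree three and $7N/2$ edges. The same supplies, placed at the leaves, can be routed with at most $B=2/\varphi\ge2$ units on each edge.

We use variables $x_{ij}$ for $(i,j)\in[N]\times[q]$, and a variable $z_{v,e}$ for each of the $7N$ pairs of a vertex and an incident edge. For $h\in\{0,1\}^{N\times q}$ and $a\in[0,N]$, the system $\Sigma(h,a)$ is
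\begin{align}
\textstyle\sum_jx_{ij}&\le1&&\text{for each }i\in[N],\label{P1}\\
z_{v,e}+z_{v',e}&\le1&&\text{for each edge }e=\{v,v'\},\label{P2}\\
\textstyle\sum_{e\ni v}z_{v,e}&\ge3/2&&\text{for each vertex $v$ of degree three},\label{C1}\\
\textstyle\sum_jh_{ij}x_{ij}+2Bz_{i,e_i}&\ge B+a/N&&\text{for each leaf }i.\label{C2}
\end{align}

\begin{claim}\label{cl:encode}
(1) If $\inner h{\chi(\xi)}\ge a$, then $\Sigma(h,a)$ has a solution with $x=\chi(\xi)$ and $z\in[0,1]^{7N}$.

(2) If a real vector $(x,z)$ violates each constraint by at most $\gamma$, then $\inner hx\ge a-(11B+1)\gamma N$.
\end{claim}

\begin{proof}
(1) Let $\bar h=\inner h{\chi(\xi)}/N$, and route the supplies $h_{i,\xi_i}-\bar h$ from the leaves. Set $z_{v,e}=1/2+f_{v,e}/(2B)$, where $f_{v,e}$ is the signed flow into $v$ along $e$. Then \eqref{P1}--\eqref{C1} hold with equality. The left side of \eqref{C2} is $B+\bar h\ge B+a/N$.

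(2) Add all constraints \eqref{C2} and $2B$ times all constraints \eqref{C1}. This gives
\[\inner hx+2B\sum_{v,e}z_{v,e}\ge7BN+a-(4B+1)\gamma N.\]
By \eqref{P2}, $2B\sum_{v,e}z_{v,e}\le7BN(1+\gamma)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lb}]
The system $\Sigma(h,a)$ defines a positive body with covering sparsity at most $q+1$ and packing sparsity at most $q$. For the exchanged version with $q=2$, present the system in the complemented variables $1-x_{ij}$ and $1-z_{v,e}$. Then \eqref{P1} and \eqref{P2} become covering rows of sparsity two. Constraints \eqref{C1} and \eqref{C2} become packing rows of sparsity at most three, with right sides in $[1,2B]$. In both versions, the algorithm's answer gives a real vector $(x,z)$ that violates each constraint by at most $\gamma=2B\eps$.

Let $N$ be the largest even integer with $\sqrt N\le1/(768B^2\eps)$. Choose $\eps_0$ so that $N\ge26$ and the graph above exists. Let $T=\lfloor N\log_2q/25\rfloor$. Give the $x$ variables weight $1$ and the $z$ variables weight $1/T$. Rescaling the latter variables turns this into a unit-weight instance with the same sparsities.

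The first request consists of \eqref{P1} and \eqref{P2} alone. Set $W=[q]^N$ and repeat the following $T$ times. Apply Claim~\ref{cl:cut} to $W$ and the algorithm's current $x$. Request $\Sigma(h,a)$ with $a=\min_{\xi\in W'}\inner h{\chi(\xi)}$, and replace $W$ by $W'$. Throughout, $|W|\ge q^N32^{-T}\ge q^{0.8N}$, so the claim applies.

\emph{Movement of the algorithm.} By Claims~\ref{cl:cut} and~\ref{cl:encode}(2), each round increases $\inner hx$ by at least
\[\frac{\sqrt N}{16}-\Big(11B+\frac32\Big)\gamma N\ge\frac{\sqrt N}{16}-24B^2\eps N\ge\frac{\sqrt N}{32}.\]
The algorithm therefore pays at least $T\sqrt N/32$.

\emph{Movement of the optimum.} Take a word $\xi$ in the final set $W$. By Claim~\ref{cl:encode}(1), all requests can be served with $x=\chi(\xi)$, using one point for the first two requests. Reaching this $x$ costs $N$ in either version. The $z$ variables cost at most $7N/T$ per round. So $\opt\le8N$.

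The ratio is at least $T/(256\sqrt N)=\Omega(\sqrt N\log q)=\Omega(\eps^{-1}\log q)$.
\end{proof}

\end{document}
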